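# Approximating the Matrix Exponential with Deep Neural Networks of Optimal Depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how deep a ReLU network of width $W$ must be to approximate $e^A$ within $\epsilon$, uniformly over $A\in[-M,M]^{n\times n}$. Let $B=nM+\ln(1/\epsilon)$. A recent construction uses width exponential in $B$ and depth slightly more than linear in $B$. We show that, for every width above a fixed power of $B$, the least possible depth is
$$(1+o(1))\max\left\{\frac{nM+\ln(1/\epsilon)}{2\ln(W/n^{3/2})},\ \frac{\ln(1/\epsilon)}{2\ln(W/n^{2})}\right\}+O(1)$$
as $B\to\infty$, uniformly in all parameters. We also show that width $O(n^{2.38})$ suffices at depth $O(B\ln^3B)$, and that width $O(n^2)$ suffices at polynomial depth. No network of width below $n^2$ achieves the approximation.

## 1 Introduction

The matrix exponential is the solution operator of linear differential equations with constant coefficients, and it is among the most studied matrix functions [9]. This makes it a natural test case for neural network surrogates. Padmanabhan and Brugiapaglia [16, Theorem 1] proved that a ReLU network can approximate $e^A$ on $[-M,M]^{n\times n}$ with Frobenius error $\epsilon$. In terms of $B=nM+\ln(1/\epsilon)$, their network has width $O(Kn^K)$, where $K=\Theta(B)$, and depth $O(B\ln B\,\ln(2nM))$.

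Existing tools already reduce this width to a polynomial. One can evaluate the Taylor polynomial with the matrix product networks of Kutyniok et al. [12] or of Romera and Bárcena-Petisco [18]; Kratsios et al. [11] develop a general theory of such emulations. With the multiplication networks of Lu et al. [14], this route gives depth $O((1+B/\ln W)\ln B)$ once $W$ exceeds a power of $B$. The last logarithm arises because every level of products pays for the full precision again. For general analytic functions of $d$ variables, Lai, Sun and Wang [13] obtain error $W^{-cL}$ at depth $O(L\ln^2L)$, together with a lower bound of order $W^{-2L}$. Their constants depend on $d$, and that rate requires $W>L^d$, whereas here $d=n^2$. What depth does the matrix exponential actually require?

**Summary of Contributions.** Theorem 1 gives the optimal depth, including its leading constant, for all widths $W\ge B^{C_0}$, where $C_0$ is universal. For example, if $M$, $\epsilon$ and $a>C_0$ are fixed and $W=n^a$, the optimal depth is asymptotic to
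$$\frac{nM}{(2a-3)\ln n}.$$
Thus polynomial width is compatible with sublinear depth. At the width used in [16], constant depth suffices for $n\ge2$. The upper bound reads the entries of $A$ to moderate precision, and only $O(n)$ measurements of its high powers to greater precision. The lower bound shows that this balance cannot be improved. Theorem 2 treats widths independent of $M$ and $\epsilon$, down to the optimal order $n^2$.

**Organization.** Section 2 fixes the model and recalls facts about circuits. Section 3 proves the formula for the optimal depth, and Section 4 treats narrow networks. Section 5 lists what remains open.

## 2 Preliminaries

**Networks and Notation.** Let $\sigma(t)=\max\{t,0\}$. A ReLU network of depth $L\ge1$ is a composition of $L+1$ affine maps, with $\sigma$ applied entrywise between them. Its width is the size of its largest hidden layer. As in [16], the weights are arbitrary real numbers. Two neurons carry a number through a layer, since $t=\sigma(t)-\sigma(-t)$. We write $\|\cdot\|$ for the Euclidean and spectral norms and $\|\cdot\|_F$ for the Frobenius norm. Unless stated otherwise, $C$ denotes a universal constant that may change between occurrences.

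**Definition 1 (Optimal Depth).** Let $n\in\mathbb N$, $M\ge1$ and $0<\epsilon\le1/2$. Then $L^*(W)$ is the least depth of a ReLU network $f$ of width at most $W$ such that
$$\sup_{A\in[-M,M]^{n\times n}}\|f(A)-e^A\|_F\le\epsilon .$$
If there is no such network, $L^*(W)=\infty$.

Throughout, $N=nM$ and $B=N+\ln(1/\epsilon)$. Thus $n\le N\le B$, and $\|A\|_F\le N$ on the domain.

**Folds and Readings.** We extract digits, as in Bartlett et al. [1], using the sawtooth functions of Telgarsky [19].

**Definition 2 (Folds and Readings).** Let $\tau(t)=\operatorname{dist}(t,2\mathbb Z)$. The *folds* of $x\in[0,1]$ are $x_i=\tau(2^ix)$, $i\ge0$. For $\nu>0$, a *$\nu$-reading* of $z\in\mathbb R^D$ is a string $\gamma\in\{0,1\}^D$ such that $z_i\ge1/2$ when $\gamma_i=1$, and $z_i\le1/2+\nu$ when $\gamma_i=0$.

**Threshold Circuits.** A threshold gate tests whether an integer affine combination $z$ of bits is positive. Its value is $\sigma(z)-\sigma(z-1)$. We use two standard facts, in which integers are written in binary and $\ell$ is the total input length.

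- **(C1)** The sum and product of a list of integers, and the integer quotient of two integers, have threshold circuits of size $\ell^{O(1)}$ and depth $O(1)$ [8].
- **(C2)** The product of a list of integer matrices, and the determinant of an integer matrix, have circuits of size $\ell^{O(1)}$ and depth $O(\ln^2\ell)$ [2, 6].

By Cramer's rule, the bounds in (C2) also cover solving a nonsingular linear system with dyadic coefficients to $\ell$ binary places.

## 3 Theoretical Results: Optimal Depth for the Matrix Exponential

The construction rests on four lemmas, and a fifth supplies the lower bound.

**Lemma 1 (Folding).** *For $c\in\mathbb N$, one layer of $2^c$ neurons computes the folds $x_{i+1},\dots,x_{i+c}$ from $x_i$. From any $\nu$-reading of $(x_0,\dots,x_{\ell-1})$, a threshold circuit of size $\ell^{O(1)}$ and depth $O(1)$ computes $x$ within $2^{-\ell}+4\nu$.*

*Proof.* For $l\le c$, the value $x_{i+l}=\tau(2^lx_i)$ is a linear combination of the neurons $\sigma(x_i-j2^{-c})$, $0\le j<2^c$.

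For the second claim, put $\phi_0(z)=z/2$ and $\phi_1(z)=1-z/2$. Every reading satisfies $|x_i-\phi_{\gamma_i}(x_{i+1})|\le2\nu$. Both maps contract by $1/2$, so $x$ is within $2^{-\ell}+4\nu$ of
$$\phi_{\gamma_0}\circ\dots\circ\phi_{\gamma_{\ell-1}}(0)=\sum_{i<\ell}\gamma_i(-1)^{\gamma_0+\dots+\gamma_{i-1}}2^{-i}.$$
Now apply (C1). $\square$

A continuous network cannot produce exact bits at every input. Like [14, 22], we use shifted copies to avoid exceptional inputs. We combine the copies in a single layer, so the error remains uniform at constant extra depth. See [20] for related simulations between networks and threshold circuits.

**Lemma 2 (Circuits on Real Inputs).** *Suppose a threshold circuit of depth $\Delta$ with $S\ge D$ gates maps $\gamma\in\{0,1\}^D$ to the fixed-point binary coefficients of an affine function $\Phi_\gamma:\mathbb R^d\to\mathbb R$. Let $\chi:\mathbb R\to[0,1]$ be continuous and piecewise affine with at most five breakpoints, and let $\nu>0$. There is a ReLU network of width $O(S^2)$ and depth $\Delta+O(1)$ whose value at every $(z,X)\in\mathbb R^D\times[-1,1]^d$ lies between the minimum and maximum of $\chi(\Phi_\gamma(X))$ over the $\nu$-readings $\gamma$ of $z$.*

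*Proof.* Choose disjoint open intervals $I_1,\dots,I_{D+1}\subset(1/2,1/2+\nu)$. Let $\rho_t$ be the ramp that rises from $0$ to $1$ across the middle third of $I_t$. Let $\psi_t$ be the trapezoid that equals $1$ on that third and $0$ outside $I_t$. Put
$$w_t=\sigma\Big(1-\sum_i\psi_t(z_i)\Big).$$
If $w_t>0$, then $(\rho_t(z_i))_i$ is a $\nu$-reading of $z$. Some interval contains no $z_i$, so some $w_t$ equals $1$.

For each $t$, run a copy of the circuit on $(\rho_t(z_i))_i$. For a bit $\beta$ and $|y|\le1$ we have
$$\beta y=\sigma(y+\beta-1)-\sigma(-y+\beta-1).$$
Two more layers therefore give $v_t\in[0,1]$, which equals $\chi(\Phi_\gamma(X))$ for a reading $\gamma$ whenever $w_t>0$. Each copy has width $O(S)$.

With $U_0=0$ and $U_t=w_1+\dots+w_t$, one last layer computes
$$\sum_{t=1}^{D+1}\big(\min\{v_t,U_t\}-\min\{v_t,U_{t-1}\}\big).$$
Terms with $w_t=0$ vanish, and every term is nondecreasing in $v_t$. If the remaining $v_t$ are replaced by a common $v\in[0,1]$, the sum telescopes to $v$, because $U_{D+1}\ge1$. Taking $v$ to be their minimum and then their maximum proves the claim. $\square$

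The affine functions we use are tangents of matrix powers:
$$T_j(Z;V)=Z^j+\sum_{i=0}^{j-1}Z^i(V-Z)Z^{j-1-i}.$$

**Lemma 3 (Linearization of Matrix Powers).** *Let $J,K\in\mathbb N$ and $R=V-Z$, with $\|Z\|\le1+1/(2K)$ and $\|R\|_F\le1/(2K)$. For $j\le K$,*
$$\|V^j-T_j(Z;V)\|_F\le4K^2\|R\|_F^2.$$
*If $3J\le j\le K$ and $\kappa=\max\{\|RZ^J\|_F,\|Z^JR\|_F\}$, then*
$$\|V^j-T_j(Z;V)\|_F\le2K^2\kappa\|R\|_F+4K^3\|R\|_F^3,\qquad \|T_j(Z;V)-Z^j\|_F\le2K\kappa .$$

*Proof.* Expand $(Z+R)^j$ into words. At most $K^l$ words contain $R$ exactly $l\ge1$ times, and each has Frobenius norm at most $2\|R\|_F^l$. If $j\ge3J$ and $l\in\{1,2\}$, the word contains $RZ^J$ or $Z^JR$, so its norm is at most $2\kappa\|R\|_F^{l-1}$. The tangent consists of the words with $l\le1$. Summing gives all three bounds. $\square$

High powers of a matrix with bounded Frobenius norm are close to low-rank matrices, so few measurements determine them. We use the restricted isometry theorem of Candès and Plan [5, Theorem 2.3] for random signs. It provides, for every $k$, a linear map $\mathcal M$ on $\mathbb R^{n\times n}$ with at most $Ckn$ outputs and coefficients $\pm1$ such that $\|Y\|_F\le\|\mathcal M(Y)\|$ whenever $\operatorname{rank}Y\le2k$.

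**Lemma 4 (Measuring High Powers).** *If $k\ge4$, $j\ge1$ and $\|X\|_F,\|Z\|_F\le2$, then*
$$\|X^j-Z^j\|_F\le\|\mathcal M(X^j-Z^j)\|+Ckn^2(4/k)^{j/2}.$$

*Proof.* The case $k\ge n$ is immediate. Otherwise, let $s_i$ denote the $i$th singular value. Horn's product inequality [10, Theorem 3.3.4] and the inequality of arithmetic and geometric means give
$$s_k(Z^j)^k\le\prod_{i\le k}s_i(Z^j)\le\Big(\prod_{i\le k}s_i(Z)\Big)^j\le(4/k)^{kj/2}.$$
The same holds for $X$. Hence $X^j-Z^j=Y+E$ with $\operatorname{rank}Y\le2k$ and $\|E\|_F\le2\sqrt n\,(4/k)^{j/2}$. The claim follows from $\|Y\|_F\le\|\mathcal M(Y)\|$ and $\|\mathcal M(E)\|\le n\sqrt{Ckn}\,\|E\|_F$. $\square$

Counting affine pieces along a line [19, 21] gives a depth lower bound of about $B/(2\ln W)$. To capture the dependence on $n$, we find one affine piece that is long in two directions that interact in $e^A$.

**Lemma 5 (Depth Lower Bounds).** *Let $W\ge n^2$, $0<\theta\le1/2$ and $L=L^*(W)$. Then*
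$$L\ln\frac{60W^2}{\theta n^3}\ge(1-\theta)B-C\ln(2B),\tag{1}$$
$$2L\ln\frac{2eW}{n^2}\ge\ln(1/\epsilon)-C\ln(2n).\tag{2}$$

*Proof.* Assume $L<\infty$ and fix a network attaining it.

**Step 1: Counting cells.** A *cell* is the set of inputs at which a prescribed set of neurons is positive and all others are zero. Cells are convex, and the network is affine on each. On $\mathbb R^t$ with $1\le t\le W$, any $W$ affine functions have at most $\sum_{i\le t}\binom Wi\le(eW/t)^t$ positivity patterns. Apply this layer by layer, as in [17]. A $t$-dimensional affine subspace then meets at most $h_t^{-t}$ cells, where
$$h_t=(eW/t)^{-L}.$$
If $A$, $A+G$, $A+H$ and $A+G+H$ lie in the domain and in one cell, then
$$\|e^{A+G+H}-e^{A+G}-e^{A+H}+e^A\|\le4\epsilon.\tag{3}$$

For $n=1$, some cell meets $[M-1,M]$ in an interval of length at least $h_1$. Then (3) gives $e^{M-1}(h_1/3)^2\le4\epsilon$, which implies (1) in this case.

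**Step 2: Proof of (2).** Consider the symmetric matrices of Frobenius norm at most $1/4$. They form a ball of dimension $t=n(n+1)/2$. Some cell occupies a fraction at least $h_t^t$ of this ball, so their intersection has diameter at least $h_t/4$. It therefore contains points $A$, $A+H$, $A+2H$ with $\|H\|_F\ge h_t/16$.

In the second difference of the exponential series, the quadratic term contributes $H^2$. The term of degree $j\ge3$ contributes at most $4^{2-j}\|H\|^2/(j-2)!$ in norm, and these bounds sum to less than $\|H\|^2/2$. Since $H$ is symmetric, (3) gives $4\epsilon\ge\|H\|^2/2\ge h_t^2/(512n)$. This proves (2).

**Step 3: A cell with large slices.** It remains to prove (1) for $n\ge2$. Put $d=n-1$, $j=\lceil\theta d\rceil$ and $\rho=1/(4n)$. In an orthonormal basis whose first vector is $n^{-1/2}(1,\dots,1)$, consider
$$A(x,Y)=\begin{pmatrix}N-1&0\\x&Y\end{pmatrix},\qquad x\in\mathbb R^d,\ \|x\|\le\rho,\quad Y\in[-\rho/d,\rho/d]^{d\times d}.$$
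In the original basis, every entry is within $2\rho$ of $M-1/n$, so these matrices lie in the domain.

Through each $(x,Y)$, consider the ball obtained by varying $x$. For each set $S$ of $j$ columns, consider also the cube obtained by varying those columns of $Y$. In a slice that meets at most $Q$ cells, the cells of relative volume below $u/Q$ together have relative volume at most $u$. By Fubini's theorem and a union bound, there is a point $(x,Y)$ whose cell occupies

- a fraction at least $h_d^d/3$ of its ball, and
- a fraction at least $2^{-d}h_{jd}^{jd}/3\ge(h_{jd}/6)^{jd}$ of each of its cubes.

By John's theorem, a convex body in $\mathbb R^d$ contains an ellipsoid with at least $d^{-d}$ times its volume. So the part of the ball in our cell contains an open ellipsoid, with center $x'$ and semiaxes $\rho\ge a_1\ge\dots\ge a_d$, such that $\prod_i(a_i/\rho)\ge(h_d/(3d))^d$. Since $d-j+1\ge(1-\theta)d$,
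$$a_j\ge\rho\,(h_d/(3d))^{1/(1-\theta)}.$$

Let $\Xi$ be the span of the $j$ longest axes. Choose $S$ to index a $j\times j$ minor of largest modulus in a basis matrix of $\Xi$. By Cramer's rule, $\Xi$ has a basis $(\xi^{(i)})_{i\in S}$ that restricts to the standard basis on $S$ and has all entries in $[-1,1]$.

The volume bound for the cube of $S$ gives a point $(x,Y+H)$ of that cube and of our cell with $\|H\|_F\ge\rho h_{jd}/(12d)$. The matrix $H$ is supported on the columns in $S$, so $H\xi^{(i)}$ is its $i$th column. Selecting the longest column and rescaling gives $\xi\in\Xi$ with
$$\|\xi\|=a_j/2,\qquad\|H\xi\|\ge\|H\|_F\|\xi\|/d.$$

**Step 4: A mixed difference.** The cell contains $(x',Y)$, $(x'+\xi,Y)$, $(x,Y)$ and $(x,Y+H)$. By taking midpoints, it contains a parallelogram based at $((x+x')/2,Y)$ with sides $(\xi/2,0)$ and $(0,H/2)$.

The lower left block of $e^{A(x,Y)}$ is $\int_0^1e^{(N-1)(1-s)}e^{sY}x\,ds$. Both $Y$ and $Y+H/2$ have norm at most $\rho$, so the power series gives, for $0\le s\le1$,
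$$\|e^{s(Y+H/2)}-e^{sY}-sH/2\|\le s(e^\rho-1)\|H\|/2\le s\rho\|H\|.$$
Also $\int_0^1se^{(N-1)(1-s)}ds\ge e^{N-2}/(2N^2)$, as one sees by integrating over $[0,1/N]$. Hence (3) yields
$$4\epsilon\ge\frac{e^{N-2}}{8N^2}\big(\|H\xi\|-2\rho\|H\|\|\xi\|\big)\ge\frac{e^{N-2}}{16nN^2}\|H\|_F\|\xi\|\ge\frac{e^N(h_dh_{jd})^{1/(1-\theta)}}{(2B)^C}.$$
Finally, $-\ln(h_dh_{jd})=L\ln(e^2W^2/(jd^2))$ and $jd^2\ge\theta n^3/8$. Taking logarithms proves (1). $\square$

We can now state the main result. In $L$ layers, a network can extract about $p=L\log_2(W/n^2)$ bits from each entry of $A$. At the same time, it can extract about $q=L\log_2(W/n)$ bits from each of $O(n)$ measurements. We will see that this information yields an affine approximation with error roughly $e^N2^{-p-q}+2^{-2p}$. These two terms explain the two terms in the theorem.

**Theorem 1 (Optimal Depth for the Matrix Exponential).** *There are universal constants $C_0,C_1$ with the following property. For every $\delta\in(0,1)$ there is $B_0$ such that, for all $n\in\mathbb N$, $M\ge1$ and $0<\epsilon\le1/2$ with $B=nM+\ln(1/\epsilon)\ge B_0$, and all $W\ge B^{C_0}$,*
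$$(1-\delta)\Lambda\le L^*(W)\le(1+\delta)\Lambda+C_1,$$
*where*
$$\Lambda=\max\left\{\frac{nM+\ln(1/\epsilon)}{2\ln(W/n^{3/2})},\ \frac{\ln(1/\epsilon)}{2\ln(W/n^{2})}\right\}.$$

*Proof.* We take $C_0\ge5$, so that $W\ge n^3$ and $W/n^2\ge B$. Fix an integer $m>2/\delta$. Throughout, $B$ is sufficiently large in terms of $\delta$. We write $u\lesssim v$ if $u\le B^cv$ for a constant $c$ depending only on $\delta$. The inductions below have at most $m$ steps, so $c$ may increase at each step.

**Step 1: Lower bound.** If the first term attains the maximum in $\Lambda$, apply (1) with $\theta=\delta/2$. Otherwise $\ln(1/\epsilon)\ge2B/3$, because $W\ge n^3$, and we apply (2). In both cases the constants inside the logarithms and the terms of order $\ln B$ are negligible.

**Step 2: Taylor polynomial and parameters.** Put $X=A/N$, so that $\|X\|_F\le1$, and let $K=\lceil8B\rceil$. For $j>K$ we have $N^j/j!\le(eN/j)^j\le e^{-j}$. Thus
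$$\Big\|e^A-\sum_{j=0}^K\frac{N^j}{j!}X^j\Big\|_F\le\epsilon/2.\tag{4}$$
All readings below have $\nu=2^{-2B}$. Through Step 6, assume $W\le e^{\sqrt B}$, which implies $\Lambda\ge\sqrt B/2$.

Let $\alpha=\log_2(W/n^2)$ and $\beta=\log_2(W/n)$. Then $\alpha\le\beta\le2\alpha$ and $B/3\le\Lambda\alpha\ln2\le B/2$. For $0\le r\le m$, define
$$a=\lceil\Lambda\alpha/m\rceil,\qquad b=\lceil\Lambda\beta/m\rceil,\qquad p_r=2a+ra,\qquad q_r=2a+rb.$$
These satisfy $b\le p_r\le q_r\le2p_r$ and $q_m\le2B$. Since $2^{-4a}\le e^{-B/m}$, the definition of $\Lambda$ gives
$$\max\{2^{-2p_m},\ e^N2^{-p_m-q_m}\}\le\epsilon e^{-B/m}.\tag{5}$$

Let $J_r=3^r\lfloor\eta B\rfloor$, where $\eta=(3^{m+1}\cdot4m\ln(4m))^{-1}$. Then $3J_m\le B$, and
$$\sum_{j<3J_m}\frac{N^j}{j!}\le(4m)^{3J_m}e^{N/(4m)}\le e^{B/(2m)}.\tag{6}$$
Choose $k$, depending only on $m$, such that $(4/k)^{J_0/2}\le2^{-2B}$. With $\mathcal M$ as in Lemma 4, set
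$$G_r(V)=\big(\mathcal M(V^{J_r}),\ \mathcal M(V^{J_r+1})\big).$$
This vector has $O(kn)$ coordinates. Let $G_r^Z(V)$ be the affine function of $V$ obtained by replacing each power $V^j$ with $T_j(Z;V)$.

**Step 3: Improving the point of linearization.** Define
$$|R|_{r,Z}^2=4^{p_r}\|R\|_F^2+4^{q_r}\big(\|RZ^{J_r}\|_F^2+\|Z^{J_r}R\|_F^2\big).$$
Call $Z$ an *$r$-anchor* if its entries are multiples of $2^{-q_m}$ and $|X-Z|_{r,Z}\lesssim1$.

Suppose $Z$ is an $r$-anchor and $|V-Z|_{r,Z}\lesssim1$. Lemma 3 applies, because $2^{-p_r}$ is exponentially small in $B$. Using $q_r\le2p_r$, we get
$$\|V^j-T_j(Z;V)\|_F\lesssim\begin{cases}2^{-2p_r},&j\le K,\\2^{-p_r-q_r},&3J_r\le j\le K.\end{cases}\tag{7}$$
For $r<m$ we have $J_{r+1}=3J_r$ and $q_{r+1}\le p_r+q_r$, so Lemma 3 also gives
$$\|G_{r+1}(V)-G^Z_{r+1}(V)\|\lesssim2^{-q_{r+1}},\qquad\|G^Z_{r+1}(V)-G_{r+1}(Z)\|\lesssim2^{-q_r}.\tag{8}$$

Now suppose that we are given an $r$-anchor $Z$ and dyadic approximations, with $O(B)$ bits per entry, satisfying
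$$\|\hat X-X\|_F\lesssim2^{-p_{r+1}},\qquad\|\hat y-G_{r+1}(X)\|\lesssim2^{-q_{r+1}}.\tag{9}$$
Minimize the strictly convex quadratic function
$$\Psi(V)=|V-Z|_{r,Z}^2+4^{p_{r+1}}\|V-\hat X\|_F^2+4^{q_{r+1}}\|G^Z_{r+1}(V)-\hat y\|^2,$$
and round the minimizer to $q_m$ binary places. We claim that the result $Z'$ is an $(r+1)$-anchor.

By (8) and (9), $\Psi(X)\lesssim1$. The function $\sqrt\Psi$ has Lipschitz constant $\lesssim2^{q_m}$, so $\Psi(Z')\lesssim1$ as well. The second term of $\Psi$ gives $\|X-Z'\|_F\lesssim2^{-p_{r+1}}$. The first term allows us to use (8) with $V=Z'$. The third term then gives $\|G_{r+1}(Z')-G_{r+1}(X)\|\lesssim2^{-q_{r+1}}$. By Lemma 4, with $J=J_{r+1}$,
$$\|X^j-Z'^j\|_F\lesssim2^{-q_{r+1}}\qquad(j=J,\ J+1).$$
The identity
$$(X-Z')Z'^J=(X^{J+1}-Z'^{J+1})-X(X^J-Z'^J)$$
and its counterpart with the factors reversed prove the claim.

The normal equations for $\Psi$ have $n^2$ unknowns and dyadic coefficients of $O(B^2)$ bits. By (C1) and (C2), a circuit of size $B^C$ and depth $O(\ln^2B)$ computes $Z'$. The exponent is universal, since $k\le B$.

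**Step 4: The data stored by the network.** Let $\mu=\lceil\sqrt B\rceil$. At stage $r$, the network holds $X$ and the following folds.

- For every entry of $X$, it holds the folds of $(X_{uv}+1)/2$ up to index $p_r$.
- For every $i<r$, every coordinate $y$ of $G_{i+1}(X)$ and every $s\in\{0,1/2\}$, it holds the folds up to index $b+\mu$ of a number $g\in[0,1]$ with
$$|g-\tau(2^{q_i-\mu}y+s)|\lesssim2^{-b-\mu}.\tag{10}$$

There are at most $B^4$ stored numbers. We claim that one circuit, of size $B^C$ and depth $O(m\ln^2B)$, computes an $r$-anchor from every reading of these folds.

By Lemma 1, the circuit obtains $\hat X$ with error $\lesssim2^{-p_r}$, and every $g$ with error $\lesssim2^{-b-\mu}$. Since $p_0=q_0$, the matrix $\hat X$ is a $0$-anchor. Suppose an $i$-anchor $Z$ has been computed, where $i<r$. For a coordinate $y$ of $G_{i+1}(X)$, put $t=2^{q_i-\mu}y$, and compute the corresponding coordinate $t_0$ of $2^{q_i-\mu}G_{i+1}(Z)$. By (8), $|t-t_0|\lesssim2^{-\mu}$, and hence $|t-t_0|\le1/4$.

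For at least one $s\in\{0,1/2\}$, the distance from $t_0+s$ to $\mathbb Z$ is at least $1/4$. For this $s$, the function $\tau(\cdot+s)$ is affine with slope $\pm1$ on $[t_0-1/4,t_0+1/4]$. Applying the inverse affine map to the approximation of $g$ recovers $t$ with error $\lesssim2^{-b-\mu}$. This recovers $y$ with error $\lesssim2^{-q_{i+1}}$. Step 3 now gives an $(i+1)$-anchor, and the claim follows by induction.

**Step 5: Passing to the next stage.** Stage $0$ is reached by folding alone. At stage $r<m$, fix a coordinate of $G_{r+1}$ and a shift $s\in\{0,1/2\}$. Let $Z$ be the $r$-anchor computed from a reading. Let $t$, $t_0$ and $t^Z(X)$ be the chosen coordinates of $G_{r+1}(X)$, $G_{r+1}(Z)$ and $G^Z_{r+1}(X)$, each multiplied by $2^{q_r-\mu}$. Extend the circuit to output the coefficients of
$$\Phi(X)=t^Z(X)+s-2\lfloor t_0/2\rfloor.$$
By (8), every reading gives $\Phi(X)\in[-1,3]$ and $|\tau(\Phi(X))-\tau(t+s)|\lesssim2^{-b-\mu}$. Apply Lemma 2 with $\chi=\tau$ on $[-1,3]$ and $\chi=1$ elsewhere. Its output $g$ satisfies (10). We do this in parallel for all coordinates and both shifts.

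Next, compute $a$ further folds for each entry of $X$ and, simultaneously, $b+\mu$ folds of each new $g$. Allocate $W/4$ neurons per layer to each of these two tasks, and use the rest to carry stored numbers. By Lemma 1, one layer supplies $\lfloor\alpha\rfloor-2$ folds per entry and $\beta-O(\ln k)$ folds per number $g$. Since $\alpha,\Lambda\to\infty$ and $\mu=o(b)$, both tasks finish in $(1+o(1))\Lambda/m$ layers. This completes stage $r+1$.

**Step 6: Output and total cost.** At stage $m$, extend the circuit to output the coefficients of each entry of $T_j(Z;\cdot)$, $j\le K$, where $Z$ is the $m$-anchor. Apply Lemma 2 to each entry, with $\chi(u)$ equal to $(u+1)/2$ clipped to $[0,1]$, and rescale. Clipping cannot increase the error, since the entries of $X^j$ lie in $[-1,1]$. We obtain approximations of all the powers $X^j$ with the errors in (7).

The output layer forms the linear combination in (4). By (5) and (6), its error against the Taylor polynomial is
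$$\lesssim e^{B/(2m)}2^{-2p_m}+e^N2^{-p_m-q_m}\le2\epsilon e^{-B/(2m)}.$$
This error is at most $\epsilon/2$ for large $B$.

The layers from Lemma 2 have total width $B^C$ with a universal exponent, which fixes $C_0$. They contribute $O(m^2\ln^2B)=o(\Lambda)$ to the depth. Folding, including the first $2a$ folds, contributes $(1+2/m+o(1))\Lambda$. The total depth is at most $(1+\delta)\Lambda$.

**Step 7: Very wide networks.** Suppose $W>e^{\sqrt B}$, so that $\ln n=o(\ln W)$. Let $p=\lceil(1+1/m)B/(2\ln2)\rceil$. Compute $p$ folds of every $(X_{uv}+1)/2$. By Lemma 1, this takes at most $(1+1/m+o(1))\Lambda+1$ layers. Every reading gives a dyadic matrix $Z$ with $\|X-Z\|_F\lesssim2^{-p}$.

Let $l=\lceil K^{1/3}\rceil$. An entry of a product of $l$ matrices is a sum of $n^{l-1}$ scalar products; this is the expansion used in [16]. Three levels of $l$-fold products, padded with identity matrices, give every $Z^j$ with $j\le K$. By (C1), the coefficients of all the $T_j(Z;\cdot)$ therefore have circuits of universal constant depth and size $\exp(O(B^{1/3}\ln B))$.

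Apply Lemma 2 as in Step 6. The width is $e^{o(\sqrt B)}\le W$, and the extra depth is a universal constant. By the first bound of Lemma 3, the error against the Taylor polynomial is $\lesssim e^N2^{-2p}\le\epsilon e^{-B/m}$. Together with (4), this completes the proof. $\square$

## 4 Theoretical Results: Narrow Networks

To make the width independent of $M$ and $\epsilon$, we use a computation with few products and little memory. The next lemma adapts the arithmetic-geometric mean (AGM) method of Brent [4] and of Borwein and Borwein [3]. We include a proof because we need complex inputs, no divisions, and control of intermediate values. We use the classical estimate [3, Chapters 1 and 7]
$$\frac{\pi}{2\operatorname{AGM}(1,\kappa)}=\ln\frac4\kappa+O(\kappa),\qquad0<\kappa\le\tfrac12.\tag{11}$$
A *program* is a sequence of instructions $g\leftarrow g'g''$ or $g\leftarrow c_0+c_1g'+c_2g''$ acting on registers, with real constants $c_i$.

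**Lemma 6 (A Short Program for the Exponential).** *Let $P\ge2$ and $1\le N\le P$. There is a program with $O(1)$ registers and $O(\ln^3P)$ instructions that approximates $e^{N(z-1)}$ within $e^{-P}$ for all complex $|z|\le1$. Its constants and intermediate values have modulus $O(P)$.*

*Proof.* Let $Q$ be a sufficiently large constant multiple of $P$, and let $D_\rho=\{y\in\mathbb C:|y-1|\le\rho\}$.

**Step 1: Roots and reciprocals.** For $x\in D_{7/9}$, put $t_0=1$, $e_i=1-xt_i^2$ and $t_{i+1}=t_i(1+e_i/2)$. Then $e_{i+1}=(3e_i^2+e_i^3)/4$, so $|e_i|\le(7/9)^{2^i}$. The $t_i$ are bounded and converge uniformly, with error $O((7/9)^{2^i})$. By continuity, the limit is the principal value of $x^{-1/2}$. Thus $O(\ln Q)$ instructions give $\sqrt x$ and $1/x$ within $e^{-Q}$.

**Step 2: Logarithm.** Let $(a_i(y),b_i(y))$ be the AGM iterates starting from $(1,e^{-Q}y)$. The normalized values $u_i=a_i(y)/a_i(1)$ and $v_i=b_i(y)/b_i(1)$ satisfy
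$$u_0=1,\quad v_0=y,\qquad u_{i+1}=\theta_iu_i+(1-\theta_i)v_i,\qquad v_{i+1}=\sqrt{u_iv_i},$$
with constants $\theta_i\in[0,1]$.

For $\rho<1$, these operations preserve $D_\rho$. For the first one this is convexity. For the second, note that the logarithmic image of $D_\rho$ is the convex set
$$\{t+\mathrm i\phi:\ |\phi|<\pi/2,\ e^t+(1-\rho^2)e^{-t}\le2\cos\phi\}.$$

For real $y\in[1/2,3/2]$, one iteration replaces the ratio $r=b_i/a_i$ by $r'=2\sqrt r/(1+r)$. We have $r'\ge\sqrt r$ and $1-r'\le(1-r)^2$. Hence $a_J-b_J\le e^{-2Q}$ for some $J=O(\ln Q)$. By (11), $1/a_J(1)=O(Q)$, and
$$\mathcal L(y)=\frac{\pi}{2a_J(1)}\Big(1-\frac1{u_J}\Big)=\ln y+O(e^{-Q})\qquad(1/2\le y\le3/2).$$
The holomorphic function $\mathcal L-\ln$ is $O(Q)$ on $D_{1/2}$. The two-constants theorem, applied to the upper and lower half-discs, bounds it by $O(e^{-cQ})$ on $D_{1/4}$ for a universal $c\in(0,1/2)$.

Now evaluate the roots and the reciprocal by Step 1. One iteration is $O(1)$-Lipschitz on $D_{1/3}^2$. For $y\in D_{1/4}$, the accumulated error is therefore at most $C^Je^{-Q}=Q^{O(1)}e^{-Q}$, and the computed iterates stay in $D_{1/3}$. This gives $\tilde{\mathcal L}=\ln+O(e^{-cQ})$ on $D_{1/4}$, using $O(\ln^2Q)$ instructions.

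**Step 3: Exponential.** Choose an integer $s$ with $40N\le2^s<80N$, and put $w=N(z-1)/2^s$. Then $|w|\le1/20$ and $\operatorname{Re}w\le0$. Apply Newton's iteration
$$y_0=1,\qquad y_{i+1}=y_i\big(1+w-\tilde{\mathcal L}(y_i)\big).$$
Write $y_i=e^{w-d_i}$, with $d_0=w$. If $|d_i|\le1/20$, then $y_i\in D_{1/4}$ and $d_{i+1}=d_i-\ln(1+d_i+O(e^{-cQ}))$. Thus $|d_{i+1}|\le|d_i|^2+O(e^{-cQ})\le1/20$. After $O(\ln Q)$ iterations, $d_i=O(e^{-cQ})$.

Finally, square $s$ times. The values stay bounded because $\operatorname{Re}w\le0$, and the final error is $O(Ne^{-cQ})\le e^{-P}$. Each of the three nested iterations uses $O(1)$ registers. $\square$

Let $\omega\ge2$ be the exponent of matrix multiplication, which is the same over $\mathbb R$ and $\mathbb C$. In the next theorem one may take $\varrho=2.38$ [7]. The bound $\omega\le9/4$ announced in [15] would allow any $\varrho>9/4$.

**Theorem 2 (Narrow Networks for the Matrix Exponential).** *For every $\varrho>\omega$ there is $C_\varrho$ such that, for all $n\in\mathbb N$, $M\ge1$, $0<\epsilon\le1/2$ and $W\ge C_\varrho n^2$,*
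$$L^*(W)\le C_\varrho\Big(1+\frac{n^\varrho}{W}\Big)B\ln^3(2B).$$
*If $W<n^2$, then $L^*(W)=\infty$.*

*Proof.* **Step 1: Matrix program.** Run Lemma 6 with $P=2B$ on $X=A/N$. Von Neumann's inequality states that $\|g(X)\|\le\max_{|z|\le1}|g(z)|$ when $g$ is entire and $\|X\|\le1$. Hence all registers have norm $O(B)$, and the output is within $e^{-2B}$ of $e^{-N}e^A$.

Suppose each matrix product incurs an error of norm at most $\zeta$. While the errors remain below $1$, an instruction multiplies the largest error by $O(B)$ and adds at most $\zeta$. The final error is at most $\exp(O(\ln^4(2B)))\zeta$, which is below $e^{-2B}$ for $\zeta=e^{-CB}$. After multiplication by $e^N$, the total Frobenius error is at most $2\sqrt n\,e^{N-2B}\le\epsilon$.

**Step 2: Emulating the products.** As in [18], we use a fast bilinear algorithm. Tensor powers of one fixed algorithm express a matrix product through $O(n^\varrho)$ products of linear forms, with coefficients bounded by $(2n)^{O(1)}$. A ReLU network of constant width and depth $O(1+\ln(H/\zeta'))$ multiplies two numbers in $[-H,H]$ within $\zeta'$, for $H\ge1>\zeta'>0$; see [21] and [16, Lemma 1]. Each scalar product therefore needs depth $O(B)$.

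Reserve $O(n^2)$ neurons for the registers and an accumulator. With the remaining neurons, compute the scalar products in batches of size $\Omega(W)$. Each instruction then takes depth $O((1+n^\varrho/W)B)$, which proves the upper bound.

**Step 3: Minimum width.** If $W<n^2$, the first weight matrix annihilates some $H$ with $\|H\|_F=1$. Both $H$ and $-H$ lie in the domain, and the network takes the same value at them. However,
$$\|e^H-e^{-H}\|_F\ge2-2(\sinh1-1)>1\ge2\epsilon.\qquad\square$$

## 5 Conclusions

Theorem 1 determines the depth needed for the matrix exponential at all widths $W\ge B^{C_0}$, up to a factor $1+o(1)$ and an additive constant. For $C_\varrho n^\varrho\le W\le B^{C_0}$, Theorem 2 and Lemma 5 determine it up to a factor $O(\ln^4B)$. The least possible width has order $n^2$, and this order is attained at polynomial depth. These are existence results in exact arithmetic. The networks use very large weights, and we make no claim about training them.

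**Future Work.** We have not optimized $C_0$, and it would be useful to know the smallest width at which the formula of Theorem 1 holds. For widths between $n^2$ and $n^\omega$, our bounds on the depth can differ by a polynomial factor. It also remains open how the optimal depth changes when the weights are bounded, and what it is for the matrix logarithm and sign function.
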